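\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Between Diminishing Returns and Concavity:\\
The Approximability of Payments in Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well an operator can choose payments in a network where
each peer who shares a file makes sharing cheaper for others. Offers
must be at least a peer's stand-alone cost, and are subject to linear
constraints such as a budget. Salek, Shayandeh, and Kempe characterized
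coverage processes by sign conditions on discrete derivatives of all
orders. The first two conditions say that returns diminish, and give a
$(1-1/e)$-approximation. We determine how the guarantee improves as more
of them hold.

If the activation functions and the welfare function satisfy the first
$k$ conditions, then the best polynomial-time approximation ratio is
$1-\Theta(1/k)$, unless NP = RP. For $k\ge4$, on every network, expected
welfare is within a factor $1-2/k$ of a concave function, and every local
optimum is within this factor of the global one. The ratio $1-1/(4k)$ is
NP-hard. Three conditions already give the ratio $0.66>1-1/e$. Our
algorithms are randomized and have an inverse-polynomially small
additive error.

We also consider coverage processes whose welfare is a weighted sum of
copies of one fixed monotone function $f$. For every submodular $f$, we
identify the exact approximation threshold. For every $f$, an
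approximation scheme exists if and only if $f$ satisfies all of the sign
conditions, again unless NP = RP.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Peer-to-Peer (P2P) system is only as useful as the content its members
agree to serve. Serving costs bandwidth, so the operator may have to pay
for it. A payment has effects beyond its recipient: a peer who starts
sharing takes load off other peers, who may then start sharing too. The
operator would like to divide a budget so as to make the most of these
cascades.

Salek, Shayandeh, and Kempe \cite{ssk} modeled this situation and proved
that expected welfare has \emph{diminishing returns} in the payments.
Their main tool is a characterization of \emph{coverage processes}, in
which a cascade can be described as reachability in a random graph. The
discrete derivatives of each peer's activation function must alternate
in sign, through all orders. They also point out that diminishing
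returns is weaker than concavity.

To the operator, this difference matters. A concave objective can be
maximized to any accuracy, and has no bad local optima. Under
diminishing returns alone, the best general guarantee is $1-1/e$, and a
stationary point may lose half of the optimum \cite{bian,hassani}.

The two cases lie at opposite ends of the list of sign conditions. The
first two conditions are monotonicity and submodularity. If all of them
hold, for the peers and for the welfare function, then concavity follows
from \cite{ssk} and a calculation of Dughmi, Roughgarden, and Yan
\cite{dry}. Call a function that satisfies the first $k$ conditions a
function of \emph{order $k$}. Chen \cite{chen26} recently proved that
every order passes from the individual peers to the whole cascade. It has
been unclear what an algorithm gains from this. In the usual problem of
choosing a seed set it gains nothing, since $1-1/e$ is optimal even for
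coverage functions \cite{feige}.

Our contribution is to show that, for payments, the order determines the
approximability: \emph{the best ratio at order $k$ is $1-\Theta(1/k)$},
unless NP = RP. As in \cite{ssk}, we require each offer to be large
enough to cover the cost of sharing alone. Constraints apply to the
offers, whether or not they are accepted.

After defining the model (in Section~\ref{sec:prelim}), we prove (in
Section~\ref{sec:analysis}) that for $k\ge4$ the expected welfare obeys
the tangent inequality of a concave function up to a factor $1-2/k$. The
factor does not depend on the size, depth, or degrees of the network. A
variant of the argument gives the ratio $0.66$ at order three, so the
barrier $1-1/e$ falls with the very next condition after submodularity.
Conversely, the ratio $1-1/(4k)$ is NP-hard at order $k$.

The obstacle is that the sign conditions describe only what happens when
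payments \emph{rise}, while concavity concerns moving money from some
peers to others. We connect the two by an identity familiar from
probability, which shows that $k$ exchangeable random variables cannot
have pairwise correlation below $-1/(k-1)$. Applied to the derivatives
of order $k$, and integrated back from infinity, it limits how convex
the welfare can be along a transfer.

Finally, we ask whether every one of the conditions is needed for an
approximation scheme. We fix a monotone function $f$, and measure the
welfare of a coverage process by a weighted sum of copies of $f$. For
each submodular $f$, we show that the approximation threshold is exactly
the worst factor by which a certain extension of $f$ violates Jensen's
inequality. We deduce that a single wrong sign, of any order and however
small, rules out an approximation scheme. The characterization in
\cite{ssk} is thus also an exact boundary of tractability.

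\subsection{Related Work}

Kempe, Kleinberg, and Tardos \cite{kkt} introduced the general threshold
model and its random-graph special case. Mossel and Roch \cite{mr} proved
that local submodularity implies global submodularity. Alternating set
functions go back to Choquet \cite{choquet}. Chen et al.\ \cite{adk}
brought them to this setting under the name AD-$k$, and conjectured the
theorem proved in \cite{chen26}. Korula, Mirrokni, and Zadimoghaddam
\cite{kmz} used the third-order condition in online allocation. Divisible
incentives in cascades were studied by Demaine et al.\ \cite{demaine},
with the guarantee $1-1/e$. We know of no earlier guarantee above $1-1/e$
that rests only on a fixed finite order.

For continuous objectives with diminishing returns, the ratio $1-1/e$
comes from the continuous greedy method \cite{ccpv,bian}. Our algorithm
for order three optimizes an auxiliary objective, an idea taken from
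Filmus and Ward \cite{fw} and Zhang et al.\ \cite{zhang}.

Dughmi, Roughgarden, and Yan \cite{dry} proved that Poisson rounding
makes coverage functions and matroid rank sums concave, and observed that
this fails for some submodular functions. Dughmi and Vondr\'ak \cite{dv}
showed that for general submodular functions the rounded objective has no
approximation scheme with value queries. Our hard function of order $k$
builds on their product of truncated linear functions. Our reduction
follows the Label Cover approach to coverage problems
\cite{feige,dudycz,bff}. There the gap comes from indivisible choices,
whereas here it comes from the failure of concavity.

\section{Models and Preliminaries}\label{sec:prelim}

\subsection{The Sharing Process}

There is a set $V$ of $n$ peers. Peer $u$ has a \emph{stand-alone cost}
$C_u>0$ and a monotone \emph{activation function}
$f^u:2^{V\setminus\{u\}}\to[0,1]$ with $f^u(\emptyset)=0$. When the peers
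in $S$ share, sharing costs $u$ the amount $C_u(1-f^u(S))$. The operator
offers $\pi_u\ge C_u$. The peer values money at a rate $\lambda_u$, drawn
independently and uniformly from $[0,1]$, and starts sharing as soon as
\[
\lambda_u\pi_u\ \ge\ C_u(1-f^u(S)).
\]
The process starts from $S=\emptyset$ and runs until nothing changes. The
demand model of \cite{ssk} is the case in which the cost is proportional
to the download demand that $u$ would serve.

The \emph{welfare function} $W:2^V\to[0,1]$ is monotone, with
$W(\emptyset)=0$ and $W(V)=1$. We describe offers by the vector $y\ge0$
with $y_u=\pi_u/C_u-1$, and write $G(y)$ for the expected welfare of the
final set. This change of variables is affine, so it does not affect
concavity.

Peer $u$ shares at once with probability $\rho(y_u)=y_u/(1+y_u)$; we then
call it a \emph{seed}. Conditioned on $u$ not being a seed, its threshold
$1-\lambda_u\pi_u/C_u$ is uniform on $[0,1]$. Let $\phi(S)$ be the final
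set of the process with seed set $S$ and independent uniform thresholds,
and let $\sigma(S)=\E[W(\phi(S))]$. Then, as in \cite{ssk},
\begin{equation}\label{eq:G}
G(y)=\sum_{S\subseteq V}\sigma(S)\prod_{u\in S}\rho(y_u)
\prod_{u\notin S}(1-\rho(y_u)).
\end{equation}
Thus $G$ is smooth and monotone on $\R_+^n$, and $G(0)=0$. Its first and
second partial derivatives have absolute value at most $1$ and $2$,
respectively.

\subsection{Orders of Diminishing Returns}

The discrete derivatives of a set function are given by $f_\emptyset=f$
and $f_{T\cup\{v\}}(S)=f_T(S\cup\{v\})-f_T(S)$ for $v\notin T$.

\begin{definition}
A set function $f$ has \emph{order $k$} if $(-1)^{|T|+1}f_T(S)\ge0$ for
all $S$ and all $T$ with $1\le|T|\le k$. An instance has order $k$ if $W$
and all of the $f^u$ do.
\end{definition}

We use two known results. The first is the algebraic content of the
characterization of coverage processes.

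\begin{theorem}[Salek, Shayandeh, and Kempe \cite{ssk}]\label{thm:ssk}
Let $A$ be the matrix indexed by the non-empty subsets of $[d]$, with
$A_{S,R}=1$ if $S\cap R\ne\emptyset$ and $A_{S,R}=0$ otherwise. Then $A$
is invertible. Hence every $f$ on $2^{[d]}$ with $f(\emptyset)=0$ has a
unique expansion $f(S)=\sum_{R:R\cap S\neq\emptyset}q(R)$. Its
coefficients are $q(R)=(-1)^{|R|+1}f_R([d]\setminus R)$.
\end{theorem}

We call $f$ a \emph{coverage function} if $q\ge0$, or equivalently, if it
has every order. If all $f^u$ are coverage functions, then $\phi(S)$ is
distributed as the set reachable from $S$ in a random graph. We speak of
a \emph{coverage network} if, in addition, we can sample this graph in
polynomial time. Graphs with independent edges are an example.

\begin{theorem}[Chen \cite{chen26}]\label{thm:chen}
On any directed network, if every $f^u$ has order $k$, then so does
$S\mapsto\E[|\phi(S)|]$.
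\end{theorem}

\subsection{The Operator's Objective}

The operator is given the costs $C_u$, value oracles for $W$ and the
$f^u$, and a non-empty polytope of feasible offers $\pi\ge C$, described
by linear inequalities. The largest feasible expected welfare is $\OPT$.
An instance is \emph{budgeted} if the only constraint besides $\pi\ge C$
is $\sum_u\pi_u\le B$.

\begin{definition}
A ratio $\alpha$ is \emph{attainable} on a class of instances if a
randomized algorithm, in time polynomial in the input size and
$1/\epsilon$, finds with probability at least $2/3$ feasible offers of
expected welfare at least $\alpha\cdot\OPT-\epsilon$.

It is \emph{hard} if there are constants $a>0$ and $b<\alpha a$ such that
it is NP-hard to distinguish $\OPT\ge a$ from $\OPT\le b$ on explicitly
given budgeted instances of the class.
\end{definition}

An \emph{approximation scheme} is an algorithm attaining the ratio $1$.
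The additive error becomes multiplicative whenever $\OPT$ is at least
inverse-polynomial. Welfare can be estimated by simulation, so a hard
ratio is not attainable unless NP = RP.

\section{Theoretical Analysis of Payments}\label{sec:analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
Consider instances of order $k$.
\begin{enumerate}
\item[(a)] If $k\ge4$, then for all $x,y\ge0$,
\begin{equation}\label{eq:tangent}
\Bigl(1-\frac2k\Bigr)G(y)\ \le\ G(x)+\nabla G(x)\cdot(y-x),
\end{equation}
and the ratio $1-2/k$ is attainable.
\item[(b)] If $k\ge3$, the ratio $0.66$ is attainable.
\item[(c)] For each fixed $k\ge2$, every ratio larger than
\[
\beta_k=\frac{1-1/e}{1-\bigl(1-\frac1{k-1}\bigr)^{k-1}}\ <\ 1-\frac1{4k}
\]
is hard, even on acyclic networks with $W(S)=|S|/n$.
\end{enumerate}
\end{theorem}

Since $\beta_2=1-1/e$, parts (b) and (c) separate order three from
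submodularity.

\begin{remark}
At a local optimum $x$ over a convex set, the last term of
\eqref{eq:tangent} is non-positive for all feasible $y$. Hence
$G(x)\ge(1-2/k)\OPT$. Also, the infimum of the right side of
\eqref{eq:tangent} over $x\ge0$ is a concave function $\widehat G(y)$
with $(1-2/k)G\le\widehat G\le G$.
\end{remark}

For the second result, fix a rational-valued monotone function $f$ on
$2^{[d]}$ with $f(\emptyset)=0$ and $f([d])=1$. An \emph{$f$-welfare
function} has the form
\[
W(S)=\sum_j w_j\,f(\{i\in[d]:u_{j,i}\in S\}),
\]
for explicitly listed tuples $(u_{j,1},\dots,u_{j,d})$ of peers and
weights $w_j\ge0$ that sum to one. For example, $j$ may be a user who can
download from $d$ particular peers.

Call the $D=2^d-1$ non-empty subsets of $[d]$ \emph{bundles}. For
$x\in\R_+^D$, select each bundle $T$ independently with probability
$1-e^{-x_T}$, and let $F(x)$ be the expected value of $f$ on the union of
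the selected bundles. The \emph{concavity ratio} of $f$ is
\[
\alpha(f)=\inf_Y\frac{F(\E[Y])}{\E[F(Y)]},
\]
where $Y$ ranges over the finitely supported random vectors in $\R_+^D$
with $\E[F(Y)]>0$.

\begin{theorem}\label{thm:exact}
Fix $f$, and consider coverage networks with $f$-welfare functions.
\begin{enumerate}
\item[(a)] The ratio $\alpha(f)$ is attainable.
\item[(b)] If $f$ is submodular, every ratio larger than $\alpha(f)$ is
hard.
\item[(c)] If $f$ is a coverage function, there is an approximation
scheme. Otherwise, some ratio smaller than $1$ is hard.
\end{enumerate}
\end{theorem}

We first bound the curvature of $G$ along transfers, in
Section~\ref{sec:curvature}. Section~\ref{sec:algorithms} turns this
bound into algorithms. Section~\ref{sec:limits} gives the hard functions
of order $k$, and Section~\ref{sec:exact} proves
Theorem~\ref{thm:exact}. All hardness results come from one reduction,
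whose proof is in the appendix.

\begin{proposition}\label{prop:hard}
If $f$ is submodular, every ratio larger than $\alpha(f)$ is hard on each
of these classes:
\begin{enumerate}
\item[(i)] acyclic networks with independent edges and an $f$-welfare
function;
\item[(ii)] acyclic networks with $W(S)=|S|/n$ in which every activation
function is a coverage function or a copy of $f$.
\end{enumerate}
\end{proposition}

\subsection{Curvature Along Transfers}\label{sec:curvature}

Write $\partial_a$ for the derivative in direction $a$.

\begin{lemma}\label{lem:signs}
In an instance of order $k$, we have
$(-1)^{j+1}\partial_{a_1}\cdots\partial_{a_j}G\ge0$ on $\R_+^n$ for all
$1\le j\le k$ and all $a_1,\dots,a_j\ge0$.
\end{lemma}

\begin{proof}
Add $N$ peers who have activation function $W$ and influence nobody. By
Theorem~\ref{thm:chen}, the function $\E[|\phi(S)|]+N\sigma(S)$ of
$S\subseteq V$ has order $k$. Dividing by $N$ and letting $N\to\infty$
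shows that $\sigma$ has order $k$.

By linearity it suffices to treat coordinate directions. Differentiate
\eqref{eq:G} exactly $j_u\ge1$ times in each coordinate $u\in T$, where
$\sum_uj_u=j$. The result is $\prod_{u\in T}\rho^{(j_u)}(y_u)$ times an
average of values $\sigma_T(S)$. As $\rho^{(i)}$ has sign $(-1)^{i+1}$,
the overall sign is $(-1)^{j+|T|}(-1)^{|T|+1}=(-1)^{j+1}$.
\end{proof}

A transfer is a direction $a-b$ with $a,b\ge0$. The next lemma is the
main step of the analysis.

\begin{lemma}\label{lem:transfer}
Consider an instance of order $k\ge2$, and let $k^*=2\lceil k/2\rceil$.
For all $z,a,b\ge0$,
\[
\partial_{a-b}^2G(z)\ \le\ -\frac4{k^*}\,\partial_a\partial_bG(z).
\]
\end{lemma}

\begin{proof}
Give each sign vector $\xi\in\{\pm1\}^k$ with $j$ positive entries the
weight $X^jZ^{k-j}$, where $X$ and $Z$ are indeterminates. Summing
$(\sum_i\xi_i)^2=k+\sum_{i\ne i'}\xi_i\xi_{i'}$ with these weights gives
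\[
\sum_{j=0}^k\binom kj(2j-k)^2X^jZ^{k-j}
=k(X+Z)^k+k(k-1)(X+Z)^{k-2}(X-Z)^2.
\]
Let $\tau=k^*-k\in\{0,1\}$. We subtract $\tau(X+Z)^k$ from both sides,
and use $k(k-1)=(k-\tau)(k^*-1)$ and $(X+Z)^2=(X-Z)^2+4XZ$. This yields
\begin{equation}\label{eq:identity}
\sum_{j=0}^k\binom kj\bigl((2j-k)^2-\tau\bigr)X^jZ^{k-j}
=(k-\tau)(X+Z)^{k-2}\bigl(k^*(X-Z)^2+4XZ\bigr).
\end{equation}
All coefficients on the left are non-negative, because $2j-k\ne0$ when
$k$ is odd. For $r\ge0$, define
\[
\psi(r)=\bigl(k^*\partial_{a-b}^2G+4\,\partial_a\partial_bG\bigr)
\bigl(z+r(a+b)\bigr).
\]
Substitute $X=\partial_a$ and $Z=\partial_b$ in \eqref{eq:identity}, and
apply both sides to $G$. Lemma~\ref{lem:signs} then gives
$(-1)^{k-2}\psi^{(k-2)}\le0$.

Next, we show that $\psi^{(i)}(r)\to0$ as $r\to\infty$, for
$0\le i\le k-3$. Let $\eta$ be obtained from $G$ by $i+1$
differentiations in the directions $a$ and $b$. By
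Lemma~\ref{lem:signs}, $\eta$ has constant sign, and along the ray
$z+r(a+b)$,
\[
\frac{d}{dr}|\eta|=-|\partial_a\eta|-|\partial_b\eta|.
\]
Hence $|\partial_a\eta|$ and $|\partial_b\eta|$ are integrable along the
ray. They are also non-increasing, since $i+3\le k$, so they tend to
zero. The function $\psi^{(i)}$ is a linear combination of such terms.

Now suppose that $(-1)^{i+1}\psi^{(i+1)}\le0$ for some $0\le i\le k-3$.
Then $(-1)^i\psi^{(i)}$ is non-decreasing and tends to zero, so it is
non-positive. Downward induction gives $\psi(0)\le0$, which is the claim.
\end{proof}

It remains to compare the accumulated curvature with the welfare itself.
For given $x,y\ge0$, we write $H(t,s)=G(tx+sy)$ and $g(t)=G(tx)$.
Subscripts on $H$ denote partial derivatives.

\begin{lemma}\label{lem:tangent}
Inequality \eqref{eq:tangent} holds in every instance of order $k\ge4$.
\end{lemma}

\begin{proof}
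Taylor's formula on the segment from $x$ to $y$, together with
Lemma~\ref{lem:transfer}, gives
\[
G(y)-G(x)-\nabla G(x)\cdot(y-x)\ \le\
\frac4k\int_0^1(1-s)\,|H_{ts}(1-s,s)|\,ds.
\]
Since $H_{ttts}\le0$, the function $|H_{ts}|=-H_{ts}$ is convex in $t$.
Therefore
\[
2t\,|H_{ts}(t,s)|\ \le\ \int_0^{2t}|H_{ts}(t',s)|\,dt'
\ =\ H_s(0,s)-H_s(2t,s)\ \le\ H_s(0,s).
\]
Taking $t=1-s$ bounds the right side of the first display by
$\frac2k\int_0^1H_s(0,s)\,ds=\frac2kG(y)$.
\end{proof}

For order three we use a different inequality. Its case $c=0$ is the
usual consequence of diminishing returns.

\begin{lemma}\label{lem:three}
In an instance of order $3$, for all $0\le c\le t$,
\[
G(y)\ \le\ g(t)+H_s(t,0)-c\,g'(t)-2c^2g''(t).
\]
\end{lemma}

\begin{proof}
The function $H(\cdot,1)$ is concave and non-decreasing, so
$G(y)=H(0,1)\le H(t,1)-cH_t(t,1)$. Expanding in $s$, the right side
equals
\[
g(t)+H_s(t,0)-c\,g'(t)
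+\int_0^1\bigl[(1-s)H_{ss}(t,s)-cH_{ts}(t,s)\bigr]ds.
\]
Lemma~\ref{lem:transfer} with $k^*=4$, $a=2cx$, and $b=y$ says that
$-cH_{ts}\le-\frac12H_{ss}-2c^2H_{tt}$. So the integral is at most
\[
\int_0^1\bigl(\tfrac12-s\bigr)H_{ss}(t,s)\,ds
-2c^2\int_0^1H_{tt}(t,s)\,ds.
\]
Both $H_{ss}$ and $H_{tt}$ are non-decreasing in $s$. Hence the first
term is non-positive, and the second is at most $-2c^2g''(t)$.
\end{proof}

\subsection{Finding Good Payments}\label{sec:algorithms}

Let $\Lambda=n/\epsilon$, and let $P$ be the set of vectors in
$[0,\Lambda]^n$ that lie coordinatewise below a feasible vector. Capping
all coordinates at $\Lambda$ changes each seeding probability by at most
$1/\Lambda$. So there is a $y^*\in P$ with $G(y^*)\ge\OPT-\epsilon$.
Linear programming lets us optimize linear functions over $P$, and raise
any point of $P$ to a feasible one. It therefore suffices to find a good
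point of $P$. We use the standard conditional gradient method.

\begin{lemma}\label{lem:search}
Let $\nu$ be a probability distribution on $(0,1]$ that can be sampled
efficiently. In time polynomial in the input size and $1/\epsilon$, one
can find with probability at least $2/3$ a point $x\in P$ such that
\[
\int\nabla G(tx)\cdot(y-x)\,d\nu(t)\ \le\ 3\epsilon
\qquad\text{for all }y\in P.
\]
\end{lemma}

\begin{proof}
Let $\Phi(x)=\int t^{-1}G(tx)\,d\nu(t)$, so that
$\nabla\Phi(x)=\int\nabla G(tx)\,d\nu(t)$. On $P$ we have
$0\le\Phi\le n\Lambda$ and $|\partial_{y-x}^2\Phi|\le2(n\Lambda)^2$. The
$u$th partial derivative of $G$ at $z$ is
$\rho'(z_u)\,\E[\sigma(S\cup\{u\})-\sigma(S\setminus\{u\})]$, where $S$
is the random seed set under $z$. Polynomially many simulations thus give,
with high probability, an estimate $\gamma$ of $\nabla\Phi(x)$ with error
at most $\epsilon/(n\Lambda)$ in each coordinate.

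Start from $x=0$. In each step, find $y\in P$ maximizing $\gamma\cdot y$.
If $\gamma\cdot(y-x)\le2\epsilon$, stop; then $x$ has the required
property. Otherwise $\nabla\Phi(x)\cdot(y-x)\ge\epsilon$, and we move to
$x+\zeta(y-x)$ with $\zeta=\epsilon/(2n^2\Lambda^2)$. This raises $\Phi$
by at least $\zeta\epsilon/2$, so there are only polynomially many steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
For (a), apply Lemma~\ref{lem:search} with $\nu$ concentrated at $1$, and
then Lemma~\ref{lem:tangent} with $y=y^*$. We obtain
$G(x)\ge(1-2/k)\OPT-4\epsilon$.

For (b), let $c=1/6$, and let $r=(\sqrt{297}-15)/2$ be the positive
solution of $1/r-2c^2r=1-c$. Put
\[
M=\frac{1/r+2c^2}{1+c},\qquad K=e^{r(1-c)}.
\]
Note that $M>2c$. Let $\nu$ have density $M-2c$ on $(0,c)$, density
$e^{r(t-c)}$ on $[c,1)$, and an atom of mass $2c^2K$ at $1$. Its total
mass is
\[
c(M-2c)+(K-1)/r+2c^2K=M\bigl((1+c)K-1\bigr).
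\]
Apply Lemma~\ref{lem:search} to the normalization of $\nu$, and take
$y=y^*$. Then
\[
\int H_s(t,0)\,d\nu(t)\le\int g'(t)\,d\nu(t)+O(\epsilon).
\]

We integrate Lemma~\ref{lem:three} against $\nu$, with parameter $c$ on
$[c,1)$ and parameter $0$ elsewhere. After replacing $H_s(t,0)$ by
$g'(t)$ as just justified, the right side has three parts.
\begin{enumerate}
\item The interval $(0,c)$ contributes
$(M-2c)\int_0^c(g+g')\,dt\le(M-2c)(1+c)g(c)$.
\item On $[c,1)$, the integrand $e^{r(t-c)}(g+(1-c)g'-2c^2g'')$ is the
derivative of $e^{r(t-c)}(g/r-2c^2g')$. So this interval contributes
$K\bigl(g(1)/r-2c^2g'(1)\bigr)-g(c)/r+2c^2g'(c)$.
\item The atom contributes $2c^2K\bigl(g(1)+g'(1)\bigr)$.
\end{enumerate}
The terms with $g'(1)$ cancel. Since $g$ is concave and $g(0)=0$, we have
$2c^2g'(c)\le2c\,g(c)$. The coefficient of $g(c)$ is then
$(M-2c)(1+c)-1/r+2c=0$. What remains is $M(1+c)K\,g(1)$. As $g(1)=G(x)$,
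\[
G(x)\ \ge\ \Bigl(1-\frac1{(1+c)K}\Bigr)G(y^*)-O(\epsilon).
\]
Finally, $(1+c)K>2.95$, so the factor exceeds $0.66$.
\end{proof}

The same inequality helps with indivisible seeds, provided that an
invited peer may decline.

\begin{corollary}
Consider an instance of order $k\ge4$. Suppose that the operator invites
at most $b$ peers, and each of them becomes a seed independently with
probability $p>0$. In time polynomial in $n$ and $1/\epsilon$, one can
choose invitations whose expected welfare is at least
$(1-\frac2k)\frac{1-e^{-p}}p$ times the optimum, minus $\epsilon$.
\end{corollary}

\begin{proof}
Replace $\rho(y)$ by $1-e^{-py}$ in \eqref{eq:G}. The derivatives keep
their signs and bounds, so the proof of part (a) applies on
$\{x\in[0,1]^n:\sum_ux_u\le b\}$, with failure probability as small as we
like. The multilinear extension of $\sigma$ is concave along rays from
the origin. So at the indicator vector of the best invitation set, the
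modified $G$ is at least $(1-e^{-p})/p$ times the optimum. Since
$px_u\ge1-e^{-px_u}$, inviting each $u$ independently with probability
$x_u$ yields at least $G(x)$. Welfare is submodular in the invited set,
so pipage rounding \cite{ccpv} enforces the bound $b$ with no loss in
expectation.
\end{proof}

\subsection{Limits of a Finite Order}\label{sec:limits}

The hard function describes a peer with several groups of neighbors. For
each group, the peer draws the minimum of $k-1$ uniform thresholds, and
it shares once some group reaches its threshold.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $m=k-1$, and let $N$ be large. Take disjoint blocks $B_1,\dots,B_N$
of $N^2$ elements each, and define
\[
f(S)=1-\prod_{i=1}^N\theta(|S\cap B_i|),
\qquad\theta(j)=\max(0,1-j/N)^m.
\]
For $0\le i\le k$, the $i$th forward difference of $\theta$ has sign
$(-1)^i$. For $i\le k-2$, this is because the difference is an average of
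the $i$th derivative. For the last two values of $i$, it is because
$(-1)^{k-2}\theta^{(k-2)}$ is a positive multiple of $\max(0,1-j/N)$,
which is non-increasing and convex. Discrete derivatives of the product
factor over the blocks. Hence $f$ has order $k$.

Let $Y$ choose a uniformly random block, and assign $1/(mN)$ to each
singleton bundle in it and zero to all other bundles. The number of
selected elements, divided by $N$, tends to $1/m$ in probability. So
$\E[F(Y)]\to1-(1-1/m)^m$ as $N\to\infty$.

Under $\E[Y]$, the blocks are independent, and each has at most $1/m$
selected elements in expectation. As $\theta$ is convex and
non-increasing,
\[
F(\E[Y])\ \le\ 1-\Bigl(1-\frac1{mN}\Bigr)^{mN}\ \longrightarrow\ 1-\frac1e.
\]
Any ratio above $\beta_k$ therefore exceeds $\alpha(f)$ for some $N$, and
Proposition~\ref{prop:hard}(ii) shows that it is hard.

Lastly, $(1-1/m)^m\le e^{-1-1/(2m)}\le\frac{2m}{e(2m+1)}$. Substituting
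this gives $1-\beta_k\ge\frac1{2(e-1)m+e}>\frac1{4k}$.
\end{proof}

\subsection{The Threshold for a Fixed Function}\label{sec:exact}

The inverse of the matrix $A$ supplies a direction that isolates any one
coefficient of $f$.

\begin{lemma}\label{lem:ratio}
We have $\alpha(f)=1$ if $f$ is a coverage function, and $\alpha(f)<1$
otherwise.
\end{lemma}

\begin{proof}
The selected bundles all miss a set $R$ with probability $e^{-(Ax)_R}$.
By Theorem~\ref{thm:ssk},
\[
F(x)=\sum_Rq(R)\bigl(1-e^{-(Ax)_R}\bigr).
\]
If $q\ge0$, then $F$ is concave and $\alpha(f)=1$. Suppose instead that
$q(R_0)<0$, and let $v$ be the column of $A^{-1}$ indexed by $R_0$. Along
the line $\mathbf1+tv$, only the term $R_0$ changes, and it is strictly
convex in $t$. For small $t>0$, the vector $Y=\mathbf1\pm tv$ with a
uniformly random sign is non-negative and has $\E[F(Y)]>F(\E[Y])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
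For (a), sample $O(n/\epsilon^2)$ graphs. By Hoeffding's inequality and a
union bound, with probability at least $2/3$ their average welfare is
within $\epsilon$ of $\sigma(S)$ for all $2^n$ seed sets $S$. By
\eqref{eq:G}, we may work with this sample in place of the true
distribution.

Let $\omega$ be a pair consisting of a sampled graph and a tuple $j$. Let
$T_\omega(v)$ be the set of indices $i$ such that $v$ reaches $u_{j,i}$
in that graph. The expected value of this term of the welfare is
$F(x^\omega(y))$, where
\[
x^\omega_T(y)=\sum_{v:\,T_\omega(v)=T}\ln(1+y_v).
\]
Consider the relaxation that chooses $y\in P$ and, for each $\omega$, the
distribution of a random vector $Y^\omega\ge0$ with
$\E[Y^\omega]\le x^\omega(y)$. It maximizes the weighted average of the
values $\E[F(Y^\omega)]$. Constant vectors are allowed, so its value is
at least the sampled optimum. Since $F$ is monotone, every finitely
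supported solution satisfies
$F(x^\omega(y))\ge\alpha(f)\,\E[F(Y^\omega)]$.

To solve the relaxation, restrict each $Y^\omega$ to a grid of spacing
$\epsilon/D$ in $[0,\ln(D/\epsilon)]^D$. Also replace $\ln(1+y_v)$ on
$[0,\Lambda]$ by a non-negative, concave, piecewise linear lower bound
with error at most $\epsilon/n$. Because
$0\le\partial F/\partial x_T\le e^{-x_T}$, these changes cost
$O(\epsilon)$. As $D$ is fixed, the result is a linear program of
polynomial size. This proves (a).

Part (b) is Proposition~\ref{prop:hard}(i). The first statement of (c)
follows from (a) and Lemma~\ref{lem:ratio}.

For the second statement, let $q(R_0)<0$; we do not assume that $f$ is
submodular. For $S\subseteq[d]\times[3]$, let $\bar S$ be its projection
to $[d]$, and set
\[
\tilde f(S)=\frac{f(\bar S)+\#\{\text{two-element subsets of }
[d]\times[3]\text{ that meet }S\}}{1+\binom{3d}2}.
\]
For two distinct elements outside $S$, the second discrete derivative of
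$f(\bar S)$ is at most $1$, and that of the count is $-1$. So $\tilde f$
is monotone and submodular. Its coefficient at $R_0\times[3]$ is
negative, because this set has more than two elements. By
Lemma~\ref{lem:ratio} and Proposition~\ref{prop:hard}(i), some ratio
below $1$ is hard for $\tilde f$-welfare.

It remains to express each copy of $\tilde f$ through $f$. For the term
$f(\bar S)$, add for each $i\in[d]$ a peer with sure edges from the three
inputs $(i,\cdot)$. For each two-element subset, add $d$ peers with sure
edges from both of its inputs. Applying $f$ to each of these $d$-tuples
reproduces the corresponding term. Give the new peers costs so large
that the budget seeds any of them with arbitrarily small total
probability. The gap is then preserved.
\end{proof}

\section{Conclusions}

For payments, the sign conditions behind coverage processes measure the
distance from diminishing returns to concavity. With $k$ of them, the
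worst-case loss of an efficient operator is of order $1/k$. We have not
determined the constant, which our bounds place between $1/4$ and $2$. At
order three, the best ratio lies between $0.66$ and $\beta_3<0.843$.

Theorem~\ref{thm:exact} gives an exact threshold when the functions that
are not coverage functions appear only in the welfare. It would be
interesting to know the threshold when they may also feed into one
another.

Our algorithms apply to the demand model of \cite{ssk}, whose activation
functions have every order. The hard instances use more general
activation functions, and we do not claim hardness for the demand model
itself. Offers below the stand-alone cost, and budgets charged only for
accepted offers, are also outside our analysis.

\appendix

\section{Hardness of Approximation under a Budget}

Here we prove Proposition~\ref{prop:hard}. An instance of \textsc{Label
Cover} is a biregular bipartite graph with sides $U$ and $U'$, together
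with a map $\chi_{vw}:[L]\to[L']$ for each edge $(v,w)$. A labeling of
the vertices satisfies the edge if $\chi_{vw}$ sends the label of $v$ to
the label of $w$. For every $\delta>0$, there are constants $L,L'$ for
which it is NP-hard to distinguish instances where all edges can be
satisfied from instances where at most a $\delta$ fraction can
\cite{almss,raz,feige}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The first partial derivatives of $F$ lie in $[0,1]$. Since $f$ is
monotone and submodular, the second partial derivatives lie in $[-1,0]$.
So $F$ is $1$-Lipschitz in the $\ell_1$ norm and concave along
non-negative directions, and
\begin{equation}\label{eq:taylor}
F(b)+\nabla F(b)\cdot a-\|a\|_1^2\ \le\ F(b+a)\ \le\
F(b)+\nabla F(b)\cdot a\qquad(a,b\ge0).
\end{equation}
Fix $\alpha>\alpha(f)$. Choose $Y$, with mean $\bar x$, such that
$F(\bar x)<\alpha\,\E[F(Y)]$. By continuity, we may take $Y$ to be
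uniform on a finite list. Let $\Gamma$ be an upper bound on $\|Y\|_1$. We
first create the gap in a continuous problem, and then realize that
problem by a network.

\medskip\noindent\textbf{The continuous problem.}
Let $h$ be a large constant, and take \textsc{Label Cover} with
$\delta=h^{-3}$. A \emph{test} consists of a uniformly random $w\in U'$,
independent uniformly random neighbors $v_1,\dots,v_h$ of $w$, and
independent copies $Y_1,\dots,Y_{L'}$ of $Y$. There are polynomially many
tests, all equally likely. For $z\in\R_+^{U\times[L]}$, define
\[
\Psi(z)=\E\Bigl[F\Bigl(\frac1h\sum_{i=1}^h\sum_{\ell=1}^L
z_{v_i,\ell}\,Y_{\chi_{v_iw}(\ell)}\Bigr)\Bigr].
\]
We maximize $\Psi$ subject to $\sum_{v,\ell}z_{v,\ell}\le|U|$.

If some labeling satisfies all edges, let $z$ be its indicator vector on
$U$. The argument of $F$ is then the copy of $Y$ indexed by the label of
$w$. Hence $\Psi(z)=\E[F(Y)]$.

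Conversely, suppose that no labeling satisfies more than a $\delta$
fraction of the edges. We claim that every feasible $z$ has
\begin{equation}\label{eq:sound}
\Psi(z)\ \le\ F(\bar x)+(1+\Gamma+D\Gamma)/\sqrt h.
\end{equation}
At most an $h^{-2}$ fraction of the vertices $v$ have
$\sum_\ell z_{v,\ell}>h^2$, and each $v_i$ is uniform on $U$. Setting
their entries to zero changes $\Psi$ by at most $1/h$. After doing so,
define
\[
m_{w,r}=\E_v\Bigl[\sum_{\ell:\,\chi_{vw}(\ell)=r}z_{v,\ell}\Bigr],
\qquad m_w=\sum_rm_{w,r},\qquad\mu=\sum_rm_{w,r}Y_r,
\]
where $v$ is a uniformly random neighbor of $w$. Then $\E[m_w]\le1$ and
$\|\mu\|_1\le\Gamma m_w$.

Condition on $w$ and the $Y_r$. The $h$ summands inside $F$ are
independent, non-negative, and have mean $\mu/h$. By \eqref{eq:taylor},
replacing one of them by its mean lowers the expectation by at most
$\|\mu\|_1^2/h^2$. Replacing all of them shows that the conditional
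expectation is at most
\[
F(\mu)+\min\bigl(1,\Gamma^2m_w^2/h\bigr)\ \le\ F(\mu)+\Gamma m_w/\sqrt h.
\]

Next, give each $v$ a random label that equals $\ell$ with probability at
least $z_{v,\ell}/h^2$. Give each $w$ a label $r$ maximizing $m_{w,r}$.
The expected fraction of satisfied edges is at least
$\E[\max_rm_{w,r}]/h^2$, so $\E[\max_rm_{w,r}]\le\delta h^2=1/h$. The
$Y_r$ are independent. Bounding the variance of each coordinate of $\mu$,
and then applying Cauchy--Schwarz, gives
\[
\E\bigl[\|\mu-m_w\bar x\|_1\bigr]
\le D\Gamma\,\E\Bigl[\Bigl(\sum_rm_{w,r}^2\Bigr)^{1/2}\Bigr]
\le D\Gamma\Bigl(\E[m_w]\,\E[\max_rm_{w,r}]\Bigr)^{1/2}
\le\frac{D\Gamma}{\sqrt h}.
\]
Finally, $\E[F(m_w\bar x)]\le F(\bar x)$, because $F$ is monotone and
concave along the ray through $\bar x$. Adding the errors proves
\eqref{eq:sound}.

\medskip\noindent\textbf{The network.}
Let $N$ be another large constant. There are three layers, and edges are
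present independently.
\begin{enumerate}
\item For each pair $(v,\ell)$, create $N^2$ \emph{sources}, with no
incoming edges and with cost $1$.
\item For each test and bundle $T$, create a \emph{bundle peer}. Let
$a\in\R_+^D$ be the coefficient of $z_{v,\ell}$ in the argument of $F$ for
this test. Each source of $(v,\ell)$ has an edge to the bundle peer with
probability $1-e^{-a_T/N}$.
\item For each test and $i\in[d]$, create an \emph{input peer}, with sure
edges from the bundle peers $T\ni i$ of that test.
\end{enumerate}
The welfare is the average, over tests, of $f$ applied to the input
peers. Every peer other than a source has cost $N^2|U|$. The budget is
$B=\sum_uC_u+N|U|$, which amounts to $\sum_uC_uy_u\le N|U|$. So with
probability at least $1-1/N$, all seeds are sources.

Let $\xi_{v,\ell}$ be the number of seeds among the sources of
$(v,\ell)$, divided by $N$. If there are no other seeds, the expected
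welfare given $\xi$ is exactly $\Psi(\xi)$. The entries of $\xi$ are
independent, and $\E[\xi]$ is feasible for the continuous problem because
$\rho(y_u)\le y_u$. As $\Psi$ is concave in each coordinate,
\[
G(y)\ \le\ \E[\Psi(\xi)]+1/N\ \le\ \Psi(\E[\xi])+1/N.
\]
In the negative case, \eqref{eq:sound} bounds the right side.

In the positive case, set $y_u=1/N$ for the sources of the pairs
$(v,\ell)$ in a satisfying labeling, and $y_u=0$ elsewhere. This meets
the budget. For these pairs, $\xi_{v,\ell}$ has mean $N/(N+1)$ and
variance at most $1/N$, so $\E[|\xi_{v,\ell}-1|]\le2/\sqrt N$. Hence
$G(y)\ge\E[F(Y)]-2\Gamma/\sqrt N$.

Each test involves a bounded number of edges, so rounding their
probabilities to rational constants has an arbitrarily small effect.
Taking $h$ and $N$ large proves (i).

For (ii), attach to every test the same number of additional peers, each
with activation function $f$ on the input peers of the test and with cost
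$N^2|U|$. Polynomially many suffice to make them all but a $1/N$ fraction
of the network. The expected fraction of sharing peers then differs from
the expected $f$-welfare by $O(1/N)$, so the gap persists.
\end{proof}

\end{document}
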